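# A Short Consistency Proof for Generalized Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the consistency theorem of Chaudhuri, Lo, Loh and Yang (1995) for piecewise-polynomial likelihood estimates on data-dependent polyhedral partitions. Under their four conditions, suitable local maximizers of the likelihood estimate the regression function and its derivatives with uniform consistency. For the derivatives of highest order, continuity is required. This requirement is not explicit in the original statement, and it is shown to be necessary. The proof replaces the analysis of the score vector and the Hessian matrix by one scalar inequality for likelihood ratios. Its tools are Taylor's theorem, Markov's inequality and an elementary count of sign patterns.

*Key words and phrases:* Consistency, likelihood ratio, maximum likelihood, piecewise polynomial, recursive partitioning, sign pattern.

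## 1 Introduction: motivation and main ideas

Suppose that a response $Y$ has density or mass function $f\{y|g(x)\}$ when the regressor $X$ equals $x$, with $f$ given and $g$ unknown. Poisson regression, logistic regression and location models with normal or Cauchy errors are of this kind. A generalized regression tree divides the regressor space into nodes and fits a polynomial to $g$ in each node by maximum likelihood. Chaudhuri, Lo, Loh and Yang (1995, Theorem 1) give conditions under which the fitted polynomials and their derivatives are uniformly consistent. Their theorem allows the nodes to depend on the responses in any way, and it does not require a concave loglikelihood.

Their proof expands the loglikelihood to third order in the coefficients of the polynomial. Three random objects must then be controlled simultaneously in all nodes: the score vector, the Hessian matrix, and the node average of a function dominating the remainders. This is done with the theorem of Vapnik and Chervonenkis (1971) and with exponential bounds from Breiman, Friedman, Olshen and Stone (1984) and Chaudhuri, Huang, Loh and Yao (1994). The loglikelihood is finally shown to be concave near the Taylor polynomial of $g$ and to have a maximum there. Further details are left to a technical report, which we have not seen. Our comparison is with the published argument, the only one we know in this generality.

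Related results hold in other settings. Chaudhuri and Loh (2002) treat quantile regression trees. Wager and Walther (2015) bound node averages of bounded responses uniformly over adaptively grown trees. Cattaneo, Feng and Shigida (2024) treat general M-estimators, for quasi-uniform partitions and regressors whose density is bounded away from zero.

The purpose of this note is to derive the theorem from a single inequality. Let $l_t$ be the loglikelihood in node $t$. There are positive constants $a$, $c$ and $\nu$ such that, with probability tending to one,

$$
a\{l_t(p)-l_t(q)\}+c\sum_{X_i\in t}\{p(X_i)-g(X_i)\}^2-\sum_{X_i\in t}\{q(X_i)-g(X_i)\}^2\le \nu\log n \tag{1}
$$

for every possible node $t$ and all polynomials $p,q$ of the given degree that lie within a small fixed distance of $g$ on $t$. Take $p$ to maximize the likelihood among these polynomials, and take $q$ to be the Taylor polynomial. The first term is then nonnegative and may be dropped. What remains bounds the estimation error in terms of the approximation error.

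This route is simpler in three respects:

1. The three uniform estimates are replaced by one. The loglikelihood is expanded only for a single observation, under an expectation, and the dominating function is averaged only over the whole sample.

2. One elementary count handles the choice of the node and the choice of the polynomial together. No result on Vapnik-Chervonenkis classes or empirical processes is needed.

3. The estimate is a maximizer over a compact set of fixed radius. There is no concavity argument and there are no shrinking neighborhoods.

The ingredients are known. Bounding a fractional moment of a likelihood ratio and summing over a discrete set of candidates is a classical method; see Ibragimov and Has'minskii (1981), Barron and Cover (1991), Li and Barron (2000), Zhang (2006) and Golubev and Spokoiny (2009, Theorem 2.1). The work closest in method is that of Kolaczyk and Nowak (2004, 2005), who bound the overall risk of fits on recursive partitions selected by penalized likelihood. Here the partition need not optimize anything, and a bound is required in every node. The comparison polynomial $q$ is therefore random too, which is why (1) is made uniform in both $p$ and $q$.

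Conditioning on the regressors and counting the possible nodes comes from Breiman et al. (1984) and Chaudhuri et al. (1994, 1995). Rounding function values and counting sign patterns is a standard way to bound covering numbers (Anthony and Bartlett 1999, Chapter 12). Our passage to derivatives uses the scaling argument behind interpolation inequalities of Landau-Kolmogorov type.

Section 2 states the theorem and discusses its smoothness assumption. The Appendix contains complete proofs.

## 2 Consistency of function estimates

The setting and Conditions 1 through 4 are those of Chaudhuri et al. (1995, Section 4). The pairs $(Y_i,X_i)$, $1\le i\le n$, are independent, $X_i\in R^d$, and $Y_i$ has conditional density or mass function $f\{y|g(X_i)\}$. The function $g$ is $m$ times differentiable on an open set containing a compact set $C$. For $m=0$ we take this to mean continuous (see Remark 2).

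Let $T_n$ be a data-dependent partition of $C$ into polyhedra with at most $M$ faces, where $M$ is fixed. That is, each node $t\in T_n$ is an intersection of at most $M$ open or closed half-spaces. The node has diameter $\delta(t)>0$ and contains $N_t$ of the $X_i$'s, whose mean is $\bar X_t$.

For a multi-index $u$, let $[u]$ be the sum of its entries, and give $u!$, $x^u$ and $D^u$ their usual meanings. Put $U=\{u:[u]\le m\}$, and let $\mathcal P$ be the space of polynomials of degree at most $m$. Write $q_t\in\mathcal P$ for the Taylor polynomial of $g$ of order $m$ at $\bar X_t$. For $X_i\in t$, let $\Gamma_i$ be the vector with entries $(u!)^{-1}\delta(t)^{-[u]}(X_i-\bar X_t)^u$, $u\in U$. Finally, define

$$
\|\phi\|_{t,\infty}=\sup_{x\in t}|\phi(x)|,\qquad
\|\phi\|_{t,2}^2=N_t^{-1}\sum_{X_i\in t}\phi(X_i)^2,
$$

$$
\ell(y|s)=\log f(y|s),\qquad l_t(p)=\sum_{X_i\in t}\ell\{Y_i|p(X_i)\}.
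$$

Expectation under $f(\cdot|s)$ is denoted by $E_s$.

**Condition 1** $\max_{t\in T_n}\delta(t)^{-m}\|q_t-g\|_{t,\infty}\xrightarrow{P}0$.

**Condition 2** *The quantity $N_n=\min_{t\in T_n}\delta(t)^{2m}N_t$ satisfies $N_n/\log n\xrightarrow{P}\infty$.*

**Condition 3** *The least eigenvalue $\lambda_n$ among the matrices $N_t^{-1}\sum_{X_i\in t}\Gamma_i\Gamma_i^T$, $t\in T_n$, satisfies $1/\lambda_n=O_P(1)$.*

**Condition 4** *On a neighborhood of $C$, the values of $g$ lie in a bounded open interval $J$. The distributions $f(\cdot|s)$, $s\in J$, have a common support, on which $\ell(y|s)$ has continuous derivatives $\ell',\ell'',\ell'''$ in $s$. All three are bounded in absolute value by a function $K(y)$, and $\sup_{s\in J}E_s\exp\{wK(Y)\}<\infty$ for some $w>0$. Also, $E_s\ell'(Y|s)=0$ for $s\in J$, and $\sup_{s\in J}E_s\ell''(Y|s)<0$.*

**Theorem 1** *Under Conditions 1 through 4, there are polynomials $\hat p_t\in\mathcal P$, $t\in T_n$, with the following properties. With probability tending to one, every $\hat p_t$ is a local maximizer of $l_t$. As $n\to\infty$,*

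$$
e_n:=\max_{t\in T_n}\delta(t)^{-m}\|\hat p_t-g\|_{t,\infty}\xrightarrow{P}0. \tag{2}
$$

*Moreover,*

$$
\max_{t\in T_n}\sup_{x\in t}|D^u\hat p_t(x)-D^ug(x)|\xrightarrow{P}0 \tag{3}
$$

*whenever $[u]<m$, and for every $u\in U$ if the derivatives of $g$ of order $m$ are continuous on $C$.*

As in the original theorem, the diameters of the nodes need not tend to zero, and the $X_i$'s need not be identically distributed. For Poisson loglinear and logistic models, $l_t$ is strictly concave when $\lambda_n>0$, so the local maximizer is the unique maximum likelihood estimate.

**Remark 1.** Chaudhuri et al. (1995) do not mention continuity of the $m$th derivatives. Their argument shows that the rescaled coefficients of $\hat p_t-q_t$ tend to zero, which is equivalent to (2) under Conditions 1 and 3, and it takes the step to (3) for granted. The example in Section 2.1 shows that this step can fail without continuity. In fact, under Conditions 1 through 4, the validity of (3) for all $u\in U$ *implies* that the $m$th derivatives are continuous on $C$. This is proved at the end of the Appendix. The proviso therefore excludes no case in which the original conclusion holds.

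**Remark 2.** When $m=0$, continuity of $g$ is used only to keep $g(C)$ away from the endpoints of $J$, so any $g$ with that property is covered. Even this property can be dropped if the likelihood is maximized locally relative to the closed interval $\bar J$, to which $\ell(y|\cdot)$ extends by its Lipschitz bound. One then restricts all parameter values in the proofs to $\bar J$. The rounding in Lemma 3 respects this restriction because it moves each value toward $g(X_i)$.

### 2.1 An example with a discontinuous derivative

Take $d=m=1$ and $C=[-1,1]$. Let $X_i$ be uniform on $C$, and let $Y_i$ be conditionally normal with mean $g(X_i)$ and variance one, where

$$
g(x)=x^2\sin(1/x)\quad(x>0),\qquad g(x)=0\quad(x\le0).
$$

This function is differentiable everywhere, and Condition 4 holds with $J=(-2,2)$ and $K(y)=|y|+2$. Put $\tau=n^{-1/10}$. For large $n$, let $[-2\tau,\tau]$ be one node, and divide the rest of $C$ into intervals with lengths between $\tau^3$ and $2\tau^3$.

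There are $O(n^{3/10})$ nodes, each with expected count at least $n^{7/10}/2$. Chebyshev's inequality and a union bound give the following limits in probability, uniformly over the nodes: $N_t/EN_t\to1$, the distance from $\bar X_t$ to the midpoint of $t$ is $o\{\delta(t)\}$, and the matrix in Condition 3 tends to $\mathrm{diag}(1,1/12)$. Thus Condition 3 holds. So does Condition 2, since $N_n$ is of order $n^{1/10}$.

In the central node, $\bar X_t<0$ with probability tending to one. Then $q_t=0$ and $\|q_t-g\|_{t,\infty}/\delta(t)\le\tau/3$. In the other nodes $|g''|\le5\tau^{-2}$, so this ratio is at most $5\tau$. Hence Condition 1 holds as well.

However, $g'$ takes both values $1$ and $-1$ in the central node, at points of the form $1/(j\pi)$. The derivative of a linear polynomial is constant, so the left side of (3) with $u=1$ is at least one for every choice of estimate.

## Appendix: proofs

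The first lemma concerns one observation, and the second is a count. Together they give inequality (1).

**Lemma 1** *Under Condition 4, there are constants $\eta,a,c\in(0,1]$ such that, for $s\in g(C)$ and $|h|,|r|\le\eta$, the points $s+h$ and $s+r$ lie in $J$ and*

$$
E_s\exp\big[a\{\ell(Y|s+h)-\ell(Y|s+r)\}+ch^2-r^2\big]\le1.
$$

**Proof:** Write $K=K(Y)$. Condition 4 provides $\kappa,w_0\in(0,1]$ and $b\ge1$ such that, for all $s\in J$,

$$
E_s\ell''(Y|s)\le-\kappa,\qquad E_sK\le b,\qquad E_s(K^2e^{2w_0K})\le b.
$$

Choose a positive $\eta\le\min(w_0,\kappa/b)$ smaller than the distance from the compact set $g(C)$ to the endpoints of $J$. Since $E_s\ell'(Y|s)=0$, Taylor's theorem gives

$$
E_s\{\ell(Y|s+h)-\ell(Y|s)\}\le-\kappa h^2/2+b|h|^3/6\le-\kappa h^2/3,
$$

$$
E_s\{\ell(Y|s)-\ell(Y|s+r)\}\le br^2/2.
$$

The variable $W=\ell(Y|s+h)-\ell(Y|s+r)$ satisfies $|W|\le|h-r|K$. Hence $|W|\le2w_0K$ and $W^2/2\le(h^2+r^2)K^2$. Put $a=\kappa/(6b)$ and $c=a\kappa/6$. From $e^z\le1+z+z^2e^{|z|}/2$ we obtain

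$$
E_se^{aW}\le1+a(br^2/2-\kappa h^2/3)+a^2b(h^2+r^2)\le1+r^2-ch^2\le e^{r^2-ch^2}.
$$

This is the assertion. $\square$

The next lemma is a crude form of the classical bound on the number of faces of a hyperplane arrangement (Buck 1943).

**Lemma 2** *A list of $H$ affine functions on $R^k$ produces at most $(2H+1)^k$ sign patterns in $\{-,0,+\}^H$.*

**Proof:** We use induction on $H$, the cases $H=0$ and $k=0$ being trivial. The signs of the first $H-1$ functions divide $R^k$ into at most $(2H-1)^k$ convex sets. If the last function is constant, it splits none of them. Otherwise it splits each into at most three parts, and it can split only those that meet its zero set. That zero set is an affine space of dimension $k-1$, so it meets at most $(2H-1)^{k-1}$ of the sets. The total is at most $(2H-1)^k+2(2H-1)^{k-1}\le(2H+1)^k$. $\square$

With $\eta,a,c$ as in Lemma 1, define

$$
\mathcal B_t=\{p\in\mathcal P:\|p-g\|_{t,\infty}\le\eta\}.
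$$

**Lemma 3** *Under Condition 4, there is a constant $\nu$ such that, with probability tending to one, inequality (1) holds simultaneously for all polyhedra $t\subset C$ with at most $M$ faces and all $p,q\in\mathcal B_t$.*

**Proof:** Condition on $X_1,\ldots,X_n$. Put $I=\{i:X_i\in C\}$ and $g_i=g(X_i)$. For vectors $h,r\in[-\eta,\eta]^I$, let

$$
S(h,r)=\sum_{i\in I}\big[a\{\ell(Y_i|g_i+h_i)-\ell(Y_i|g_i+r_i)\}+ch_i^2-r_i^2\big].
$$

By Lemma 1 and independence, $Ee^{S(h,r)}\le1$ for each fixed pair $h,r$. The left side of (1) is $S(h^{t,p},h^{t,q})$, where $h_i^{t,p}$ equals $p(X_i)-g_i$ if $X_i\in t$ and equals zero otherwise.

Round each entry of $h^{t,p}$ toward zero to a multiple of $1/n$. Let $\mathcal H\subset[-\eta,\eta]^I$ be the set of rounded vectors obtained from all $t$ and $p$ in the statement. This set does not depend on the responses.

To count $\mathcal H$, note that on the finite set of $X_i$'s, membership in $t$ can be written as $\phi_1\ge0,\ldots,\phi_M\ge0$ with affine $\phi_j$. (Replace each open half-space by a slightly smaller closed one.) The rounded vector is therefore determined by the signs of

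$$
\phi_j(X_i)\quad\text{and}\quad p(X_i)-g_i-z/n\qquad(i\in I;\ \ j=1,\ldots,M;\ \ z=-n,\ldots,n).
$$

These are at most $n(M+2n+1)$ affine functions of the $k=M(d+1)+\#U$ coefficients of $\phi_1,\ldots,\phi_M$ and $p$. Lemma 2 gives $\#\mathcal H\le n^{3k}$ once $n$ exceeds a bound depending only on $M$. By Markov's inequality,

$$
\Pr\Big\{\max_{h,r\in\mathcal H}S(h,r)>(6k+1)\log n\Big\}\le n^{6k}\,n^{-(6k+1)}=1/n.
$$

Because $|\ell'|\le K$ and $a,c,\eta\le1$, rounding both arguments changes $S$ by at most $n^{-1}\sum_{i\in I}\{2K(Y_i)+4\}$, whatever $t$, $p$ and $q$ may be. This variable has mean at most $2b+4$, so it exceeds $\log n$ with probability at most $(2b+4)/\log n$. Neither probability bound depends on the $X_i$'s. The lemma follows with $\nu=6k+2$. $\square$

**Proof of Theorem 1:** Write $\delta=\delta(t)$, and let $\Delta$ be the diameter of $C$. Conditions 1 through 3 give

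$$
\epsilon_n:=\max_{t\in T_n}\delta^{-m}\|q_t-g\|_{t,\infty}+\Big(\frac{\nu\log n}{N_n}\Big)^{1/2}\xrightarrow{P}0,
\qquad
L_n:=\Big(\frac{\#U}{\lambda_n}\Big)^{1/2}=O_P(1).
$$

We work on the event that $\lambda_n>0$, that $\epsilon_n\Delta^m\le\eta$, and that the conclusion of Lemma 3 holds. Its probability tends to one, and outside it the estimates may be defined arbitrarily.

*Comparison of norms.* Write $p\in\mathcal P$ as $p(x)=\sum_{v\in U}\theta_v(v!)^{-1}\delta^{-[v]}(x-\bar X_t)^v$. Then $p(X_i)=\theta^T\Gamma_i$, so $\|p\|_{t,2}^2\ge\lambda_n|\theta|^2$. For $x\in t$ we have $|x-\bar X_t|\le\delta$, and hence $\delta^{[u]}|D^up(x)|\le\sum_v|\theta_v|$. By the Cauchy-Schwarz inequality,

$$
\delta^{[u]}\|D^up\|_{t,\infty}\le L_n\|p\|_{t,2}\le L_n\|p\|_{t,\infty}\qquad(p\in\mathcal P,\ u\in U,\ t\in T_n). \tag{4}
$$

*The estimate.* The set $\mathcal B_t$ contains $q_t$ and is compact by (4). Let $\hat p_t$ be any maximizer of the continuous function $l_t$ over $\mathcal B_t$. Since $l_t(\hat p_t)\ge l_t(q_t)$, inequality (1) gives

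$$
c\,\|\hat p_t-g\|_{t,2}^2\le\|q_t-g\|_{t,2}^2+\frac{\nu\log n}{N_t}\le(\epsilon_n\delta^m)^2.
$$

Using (4) with $u=0$ and the triangle inequality, we get

$$
\|\hat p_t-g\|_{t,\infty}\le L_n\|\hat p_t-q_t\|_{t,2}+\|q_t-g\|_{t,\infty}\le\{L_n(c^{-1/2}+1)+1\}\,\epsilon_n\delta^m.
$$

This proves (2). In particular, $e_n\Delta^m<\eta$ with probability tending to one. Every $\hat p_t$ is then an interior point of $\mathcal B_t$, and so it is a local maximizer of $l_t$.

*The derivatives.* For $u=0$, (3) follows from (2). Let $j=[u]\ge1$, and suppose that the derivatives of $g$ of order $j$ are continuous on $C$, as is automatic for $j<m$. Fix $x\in t$, and let $Q$ be the Taylor polynomial of $g$ of order $j$ at $x$. Since $t$ is convex, Taylor's theorem and uniform continuity give

$$
|g(y)-Q(y)|\le|y-x|^j\,\omega(|y-x|)\qquad(y\in t),
$$

where $\omega$ is nondecreasing, $\omega(0+)=0$, and $\omega$ does not depend on $x$, $t$ or $n$.

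For $0<\alpha\le1$, the map $y\mapsto x+\alpha(y-x)$ sends $t$ to points of $t$ within distance $\alpha\delta$ of $x$. Apply (4) to the polynomial $y\mapsto(\hat p_t-Q)\{x+\alpha(y-x)\}$, and evaluate its derivative at $y=x$. As $D^uQ(x)=D^ug(x)$, the result is

$$
(\alpha\delta)^j\,|D^u\hat p_t(x)-D^ug(x)|\le L_n\{e_n\delta^m+(\alpha\delta)^j\omega(\alpha\delta)\}.
$$

The left side of (3) is therefore at most $L_n\{\alpha^{-j}\Delta^{m-j}e_n+\omega(\alpha\Delta)\}$. Since $L_n=O_P(1)$, letting first $n\to\infty$ and then $\alpha\to0$ proves (3). $\square$

**Proof of the necessity claim in Remark 1:** This argument is not used for Theorem 1. Let $m\ge1$, and suppose that (3) holds for all $[u]=m$ with some polynomials $\hat p_t\in\mathcal P$. By Conditions 2 and 3, there is a constant $L$ with the following property. For every $\epsilon>0$, some realization of some $T_n$ is finite, has $L_n\le L$, and makes the left side of (3) at most $\epsilon$ for all $[u]=m$.

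Take a node $t$ of this partition, and put $\psi=D^v(g-\hat p_t)$ with $[v]=m-1$. This function is differentiable, and it is Lipschitz with constant $\epsilon\sqrt d$ on $t$ and hence on the closure $\bar t$. For $x\in\bar t$, the linear polynomial $y\mapsto\nabla\psi(x)\cdot(y-x)$ is consequently bounded in absolute value on $t$ by $\epsilon\sqrt d\,\delta(t)$. By (4), each entry of $\nabla\psi(x)$ is at most $L\epsilon\sqrt d$ in absolute value.

Thus each $m$th derivative of $g$ is within $L\epsilon\sqrt d$ of a constant on $\bar t$. Finitely many of these closed sets cover $C$, so every point of $C$ sufficiently near a given $x\in C$ lies in one of them together with $x$. The values of the derivative at the two points differ by at most $2L\epsilon\sqrt d$. Since $\epsilon$ is arbitrary, the derivative is continuous on $C$. $\square$
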